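# Cooperative $\mathcal H_\infty$ Estimation with Periodic Gains: A Sharp Comparison with Centralized Filtering under Strongly Connected Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cooperative estimators of Wu, Ugrinovskii and Allgöwer track only a few state coordinates per subsystem and are designed from sufficient LMI conditions. This paper studies the same estimators with periodic gains. Suppose that the plant is detectable, the copies of each coordinate are linked by a directed spanning tree, and the links between overlapping estimators form a strongly connected digraph. If any causal centralized estimator attains levels $(\omega,\gamma)$ for model and measurement disturbances, then the cooperative estimators attain all levels above $(\omega,\sqrt\rho\,\gamma)$, with no additional states or messages. The number $\rho$ is given by a linear program and is at most twice the largest number of outputs of a subsystem. The factor $\sqrt\rho$ is best possible in the worst case. A number of extra states per node that is independent of the network size gives $\rho=1$, whereas linear time-invariant estimators with bounded message dimension can lose an unbounded factor. For uniformly local problems with bidirectional overlaps, $\rho=1$ and a uniform feasibility margin, the gains and the switching frequency are also bounded independently of the network size.

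## I. Introduction

State estimation for large networks has developed along two lines. In decentralized and partition-based estimation, each node works with a part of the model, and stability is obtained from conditions on the local systems and their couplings [3], [4]. In distributed estimation, each node reconstructs the whole state. This second line offers sharp existence conditions [5]–[7], suboptimal $\mathcal H_\infty$ designs [8], [9], and recovery of the centralized Kalman performance under strong coupling [10]. However, the order of each estimator grows with the network.

Wu, Ugrinovskii and Allgöwer [1], [2] combined the two approaches. Their *cooperative estimators* keep small, overlapping sets of coordinates and need not be locally detectable. Theorem 1 of [1] provides constant gains with guaranteed $\mathcal H_\infty$ performance when certain coupled LMIs are feasible. It does not say when a solution exists, or how much is lost against a centralized filter.

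The main contribution of this paper is an answer to both questions when the gains may be periodic. The estimator equations, their dimensions and their messages are those of [1]. Under detectability and two connectivity conditions on the overlaps (Assumptions 3 and 4), we prove the following.

1. Up to an arbitrarily small margin, nothing is lost in the level $\omega$ for model disturbances. At most a factor $\sqrt\rho\le\sqrt{2\bar r}$ is lost in the level $\gamma$ for measurement disturbances, where $\bar r$ is the largest local output dimension (Theorems 1 and 2). If $\rho=1$, a single LMI characterizes the attainable levels up to their boundary.
2. The factor $\sqrt\rho$ is sharp in the worst case, even for arbitrary bounded time-varying gains (Proposition 2). Linear time-invariant estimators with bounded message dimension admit no such guarantee, whatever their order (Proposition 1).
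3. For uniformly local and uniformly feasible problems with bidirectional overlaps and $\rho=1$, the gains and the switching frequency need not grow with the network (Theorem 3).

For graphs that are not strongly connected, we give a necessary and sufficient condition for solvability, assuming that the copies of each coordinate are linked and allowing one extra state per node (Theorem 4).

Several ideas come from elsewhere. Time-varying feedback can remove decentralized fixed modes [11]. The closest performance result is [12], where sampled-data periodic controllers recover centralized $\mathcal H_\infty$ control performance for strongly connected plants under a relative degree condition. In our problem the plant cannot be actuated, and the memory and messages of each node are prescribed. This restriction is what produces $\rho$. Lie brackets have been used to extend interactions along paths in [13]–[15]. Fast sensor switching that attains a convex relaxation appears in [16], and truncation of optimal gains to local ones in [17].

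Section II introduces the model. Section III contains the design and its optimality, Section IV gives the lower bounds through two examples, and Section V concludes. As in [1], communication is ideal. The gains are computed offline, and the nodes share a clock.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|$ for the spectral norm. The pseudoinverse of $X$ is $X^+$, the unit vectors are $e_a$, and $[X,Y]=XY-YX$.

### A. Communication graphs

The graph $\mathcal G$ is directed, has no self-loops, and has nodes $1,\dots,N$ with $N\ge2$. An edge $(j,k)$ lets node $k$ receive from node $j$, and $\mathcal N_k$ is the set of such $j$. A *root* of a graph is a node from which all its nodes can be reached. The kernel of the Laplacian consists of the constant vectors if and only if a root exists.

### B. System model

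The interconnected system is
$$
\dot x=Ax+Bv,\qquad y=Cx+\eta,\qquad x(0)=x_0\in\mathbb R^n, \tag{1}
$$
with $v,\eta\in\mathcal L_2[0,\infty)$. Node $k$ measures a block $y_k$ of $y$, with index set $\mathcal O_k$ and dimension $r_k\ge0$. Let $\bar r=\max_k r_k\ge1$.

**Assumption 1.** $(A,C)$ is detectable.

### C. Partial states

Node $k$ holds a nonempty set $I^{(k)}$ of $\sigma_k$ coordinates, which form the partial state $x^{(k)}=E_kx$. Its output is $y_k=C^{(k)}x^{(k)}+\eta_k$. Every coordinate $\lambda$ has a nonempty set of holders $V_\lambda=\{k:\lambda\in I^{(k)}\}$.

We call a pair $(k,\lambda)$ with $\lambda\in I^{(k)}$ a *register*. Let $E$ be the stack of the $E_k$, so that its rows are indexed by registers. With $\mathcal C=\operatorname{diag}(C^{(k)})$ we have $C=\mathcal CE$. "Block diagonal" always refers to the partition by nodes.

## III. The Cooperative Estimation Problem and the Design of Periodic Gains

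Let $\hat x$ be the stack of the local estimates $\hat x^{(k)}$, and let $\epsilon=Ex-\hat x$. Fix a weight $W=\operatorname{diag}(W^{(k)})\ge0$ and levels $\omega,\gamma>0$, and put
$$
\bar W=E^\top WE,\qquad J(v,\eta)=\omega^2|v|^2+\gamma^2|\eta|^2 .
$$

**Problem 1.** Find local estimators with the following properties.

(i) For $v=0$ and $\eta=0$, the error system is uniformly exponentially stable.

(ii) There is $R\ge0$ such that, for all $x_0,v,\eta$,
$$
\int_0^\infty\epsilon^\top W\epsilon\,dt\le\int_0^\infty J(v,\eta)\,dt+x_0^\top Rx_0. \tag{2}
$$

This is the problem of [1], with its $N\omega^2$ renamed $\omega^2$. The initial cost can be put in the form used there, since $x_0^\top Rx_0\le\|R\|\sum_k|x_0^{(k)}|^2$.

### A. Communication requirements

As in [1], a holder $\zeta(\lambda)\in V_\lambda$ is responsible for supplying coordinate $\lambda$ to the nodes that need it but do not hold it.

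**Assumption 2** (from [1]). If $\lambda\in I^{(k)}$, $\lambda'\notin I^{(k)}$ and $A_{\lambda\lambda'}\ne0$, then $\zeta(\lambda')\in\mathcal N_k$.

The *overlap graph* consists of the edges $(j,k)$ of $\mathcal G$ with $I^{(j)}\cap I^{(k)}\neq\emptyset$.

**Assumption 3.** For each $\lambda$, the subgraph of $\mathcal G$ induced by $V_\lambda$ has a root.

**Assumption 4.** The overlap graph is strongly connected.

Assumptions 3 and 4 are not made in [1]. Remark 2 shows that both are necessary for a comparison with centralized filters that holds for all plants.

### B. The estimators

The estimator of [1] at node $k$ is
$$
\begin{aligned}
\dot{\hat x}^{(k)}={}&E_kAE_k^\top\hat x^{(k)}+\sum_{\lambda\notin I^{(k)}}E_kAe_\lambda\,\hat x^{(\zeta(\lambda))}_\lambda+L^{(k)}\big(y_k-C^{(k)}\hat x^{(k)}\big)\\
&+K^{(k)}\sum_{j\in\mathcal N_k}\ \sum_{\lambda\in I^{(k)}\cap I^{(j)}}E_ke_\lambda\big(\hat x^{(j)}_\lambda-\hat x^{(k)}_\lambda\big),\qquad \hat x^{(k)}(0)=0.
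\end{aligned}\tag{3}
$$
We let $L=\operatorname{diag}(L^{(k)})$ and $K=\operatorname{diag}(K^{(k)})$ depend on time. The error satisfies
$$
\dot\epsilon=(\mathcal A-L\mathcal C-KD)\epsilon+EBv-L\eta. \tag{4}
$$
Here $\mathcal A$ collects the first two terms of (3), and
$$
(D\epsilon)_{k,\lambda}=\sum_{j\in\mathcal N_k\cap V_\lambda}(\epsilon_{k,\lambda}-\epsilon_{j,\lambda}).
$$
Thus $D$ is the direct sum of the Laplacians of the subgraphs induced by the sets $V_\lambda$. Under Assumption 3,
$$
\mathcal AE=EA,\qquad \mathcal CE=C,\qquad \ker D=\operatorname{im}E. \tag{5}
$$

We first show that switching among block diagonal gains can imitate a full matrix $K$. A *word* is a finite sequence $w=(K_1,\dots,K_m)$ of block diagonal matrices, called its letters. Put
$$
\Phi(w)=e^{-K_mD}\cdots e^{-K_1D},\qquad |w|=\sum_i\|K_i\|.
$$
A matrix $Y$ is *realizable* if there are words $w_h$ of a fixed length such that, as $h\downarrow0$,
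$$
|w_h|\to0,\qquad \Phi(w_h)=I+hY+o(h). \tag{6}
$$

**Lemma 1.** Let $a,b$ be registers, and let the overlap graph contain a path from the node of $b$ to the node of $a$. Then $X_{ab}=e_ae_b^\top D$ is realizable using only the gains of the nodes on this path. Under Assumption 4, $-\bar KD$ is realizable for every square matrix $\bar K$ of the size of $D$.

*Proof.* The realizable matrices form a Lie algebra $\mathfrak g$. Sums are obtained by concatenation, and positive multiples by rescaling $h$. Reversing a word and negating its letters inverts $\Phi$, which gives $-Y$. For brackets, let $\Phi_i=I+\sqrt h\,Y_i+o(\sqrt h)$. Then
$$
\Phi_1\Phi_2\Phi_1^{-1}\Phi_2^{-1}=I+[\Phi_1-I,\Phi_2-I]\Phi_1^{-1}\Phi_2^{-1}=I+h[Y_1,Y_2]+o(h).
$$

We use induction on the length of the path. For length zero, the single letter $-he_ae_b^\top$ realizes $X_{ab}$.

For the induction step we may assume that row $b$ of $D$ is nonzero, so that $D_{bb}>0$. Then $\Pi=X_{bb}/D_{bb}\in\mathfrak g$ is an idempotent of rank one. For every $Z\in\mathfrak g$,
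$$
Z\Pi=\tfrac12\big([Z,\Pi]+[[Z,\Pi],\Pi]\big)+\operatorname{tr}(Z\Pi)\,\Pi\in\mathfrak g .
$$
Take an edge $(j,k)$ of the path and a coordinate $\lambda$ held at both ends. The registers $c=(j,\lambda)$ and $d=(k,\lambda)$ satisfy $D_{dc}=-1$. By induction, $X=X_{cb}$ and $Y=X_{ad}$ lie in $\mathfrak g$. Since $X\Pi=X$,
$$
-X_{ab}=YX=[Y,X]\Pi+\operatorname{tr}(Y\Pi)X\in\mathfrak g .
$$
The last claim follows from $\bar KD=\sum_{a,b}\bar K_{ab}X_{ab}$. ∎

### C. Design of the filter gains

Lemma 1 removes the constraint on $K$, but $L$ remains block diagonal. We will feed each scalar output into a register of its own, while leaving at least one copy of every coordinate free. If there are too few registers, the outputs take turns.

Call a vector $\theta$, with one entry per scalar output, *admissible* if there are numbers $\phi_{k\lambda}$, one per register, such that
$$
0\le\theta_i\le1,\qquad 0\le\phi_{k\lambda}\le1,\qquad
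\sum_{i\in\mathcal O_k}\theta_i\le\sum_{\lambda\in I^{(k)}}\phi_{k\lambda},\qquad
\sum_{k\in V_\lambda}\phi_{k\lambda}\le|V_\lambda|-1 . \tag{7}
$$
The entry $\theta_i$ is the fraction of time during which output $i$ is used. Write $\Theta=\operatorname{diag}(\theta)$.

Let $\rho\ge1$ be the smallest number for which $\theta_i\equiv1/\rho$ is admissible. Under Assumption 4 every node shares a coordinate. Taking $\phi_{k\lambda}=1/2$ on shared coordinates and $0$ elsewhere gives
$$
\rho\le2\bar r .
$$
Moreover, $\rho=1$ if each node $k$ holds at least $r_k$ coordinates with $\zeta(\lambda)\ne k$, as is seen by taking $\phi_{k\lambda}=1$ on exactly these. This covers the relative measurements of [2], where an agent holds the states of the agents it measures, provided that their output matrices have full row rank.

**Lemma 2.** Let $\theta$ be admissible, let $0<\tau<1$, and let $H$ have the size of $C^\top$. There are $1$-periodic matrix functions $S(t)$ and $M(t)$ with the following properties.

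- $S$ is block diagonal and piecewise constant, and $M$ is continuous and piecewise affine.
- $\Delta=S^\top S$ is diagonal with entries in $\{0,1\}$ and has mean $\tau\Theta$.
- $ME=I$ and $MS=H\Delta$.

If $\Theta=I$, there are also constant $S,M$ with $\Delta=I$ that satisfy the last two identities.

*Proof.* Write the last two families of inequalities in (7) with all variables on the left. Each variable has at most one coefficient $+1$ and at most one coefficient $-1$. The constraint matrix is therefore totally unimodular, and the polytope (7) has integer vertices [18]. Hence $\theta=\sum_l\tau_l\theta^l$ is a convex combination, where each $(\theta^l,\phi^l)$ is a $0$–$1$ solution of (7).

Fix $l$. At each node $k$, assign to the outputs with $\theta_i^l=1$ distinct registers with $\phi^l_{k\lambda}=1$. Let column $i$ of $S_l$ be the unit vector of the assigned register, or zero if $\theta^l_i=0$. Every coordinate has an unassigned register, and we let $O_l$ select one for each coordinate. Then
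$$
S_l^\top S_l=\operatorname{diag}(\theta^l),\qquad O_lE=I,\qquad O_lS_l=0 .
$$
Consequently,
$$
M_l=O_l+HS_l^\top(I-EO_l) \tag{8}
$$
satisfies $M_lE=I$ and $M_lS_l=HS_l^\top S_l$.

Use $(S_l,M_l)$ for a time $\tau\tau_l$. Spend the remaining time $1-\tau$ interpolating linearly between consecutive $M_l$ in cyclic order, with $S=0$. If $\Theta=I$, any one $l$ with $\tau_l>0$ gives the constant solution. ∎

For a design parameter $\alpha\ge0$, define
$$
Q(P,\theta)=\begin{bmatrix}PA+A^\top P+\alpha P+\bar W-\gamma^2C^\top\Theta C&PB\\ B^\top P&-\omega^2I\end{bmatrix}.
$$

**Theorem 1.** Let Assumptions 2–4 hold. Suppose that a matrix $P$ and an admissible $\theta$ satisfy the LMI
$$
P>0,\qquad Q(P,\theta)<0. \tag{9}
$$
Then the estimators (3) solve Problem 1 with periodic, piecewise constant gains. Inequality (2) holds with $R=P$, and the undisturbed error decays at least like $e^{-\alpha t/2}$.

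*Proof. Step 1: a switched centralized filter.* Choose $\tau\in(0,1)$ with $Q(P,\tau\theta)<0$, and put $H=\gamma^2P^{-1}C^\top$. Take $S,M,\Delta$ from Lemma 2, rescaled to period $T$. The function
$$
P_T(t)=P+\gamma^2\int_0^tC^\top\big(\Delta(t')-\tau\Theta\big)C\,dt'
$$
is $T$-periodic, and $P_T-P=O(T)$. Consider
$$
\dot\xi=(A-H\Delta C)\xi+Bv-H\Delta\eta. \tag{10}
$$
Since $\Delta^2=\Delta$,
$$
\xi^\top\dot P_T\xi+2\xi^\top P\dot\xi+\xi^\top(\alpha P+\bar W)\xi-J
=\begin{bmatrix}\xi\\ v\end{bmatrix}^{\!\top}Q(P,\tau\theta)\begin{bmatrix}\xi\\ v\end{bmatrix}-\gamma^2|\eta+\Delta C\xi|^2 .
$$
The right side is negative definite in $(\xi,v,\eta)$, uniformly in $t$ and $T$. Replacing $P$ by $P_T$ on the left changes the quadratic form by $O(T)$. Fix $T$ so small that $P_T>0$ and, for some $\mu>0$,
$$
\tfrac{d}{dt}\big(\xi^\top P_T\xi\big)+\xi^\top(\alpha P_T+\bar W)\xi-J\le-\mu\big(|\xi|^2+|v|^2+|\eta|^2\big) \tag{11}
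$$
along (10).

*Step 2: a full consensus gain.* In (4), take $L=S$ and replace $K$ by
$$
\bar K=\big(g(I-EM)+E\dot M\big)D^+,\qquad g>0. \tag{12}
$$
The matrix in parentheses vanishes on $\operatorname{im}E=\ker D$, so it equals $\bar KD$. Therefore $M\bar KD=\dot M$ and $D\bar KD=gD$.

Put $\xi=M\epsilon$ and $\delta=D\epsilon$. Then $\epsilon=E\xi+(I-EM)D^+\delta$. By (5) and Lemma 2,
$$
\begin{aligned}
\dot\xi&=(A-H\Delta C)\xi+Bv-H\Delta\eta+M(\mathcal A-S\mathcal C)(I-EM)D^+\delta,\\
\dot\delta&=-g\delta+D(\mathcal A-S\mathcal C)\epsilon-DS\eta .
\end{aligned}
$$
Let $V=\xi^\top P_T\xi+|\delta|^2=\epsilon^\top\mathcal P(t)\epsilon$. The matrix $\mathcal P$ is periodic, continuous, piecewise $C^1$ and positive definite, and $E^\top\mathcal P(0)E=P$. By (11), there is $c$ independent of $g$ such that
$$
\dot V+\alpha V+\epsilon^\top W\epsilon-J\le-\mu\big(|\xi|^2+|v|^2+|\eta|^2\big)+c|\delta|\big(|\xi|+|\eta|+|\delta|\big)-2g|\delta|^2 .
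$$
For a sufficiently large fixed $g$ and some $\mu'>0$, this gives
$$
\dot V+\alpha V+\epsilon^\top W\epsilon-J\le-\mu'\big(|\epsilon|^2+|v|^2+|\eta|^2\big). \tag{13}
$$
This is a pointwise inequality between quadratic forms. With a smaller $\mu'$, it survives uniformly small changes of $W$ and of the coefficients of (4). In particular, we may replace $\bar K$ by a periodic, piecewise constant approximation.

*Step 3: local consensus gains.* Consider an interval on which $Y=-\bar KD$ is constant, and divide it into equal parts of length $h$. By Lemma 1 there are words $w_h=(K_1,\dots,K_m)$ satisfying (6). On each part, apply the block diagonal gains $K=mK_i/h$ in order, each for a time $h/m$.

Measure time from the start of such a part, and let $\Phi(t)$ be the transition matrix of $-K(t)D$. Then $\Phi(h)=\Phi(w_h)$, and as $h\to0$,
$$
\sup_{0\le t\le h}\|\Phi(t)-I\|\le e^{\|D\||w_h|}-1\to0,\qquad Y_h:=h^{-1}\log\Phi(h)\to Y .
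$$
The matrix $\Psi(t)=\Phi(t)e^{-tY_h}$ equals $I$ at both ends of the part. There are finitely many intervals of constancy in a period. These pieces therefore join into a continuous $T$-periodic function $\Psi$, which tends to $I$ uniformly as the subdivisions are refined.

Since $\dot\Psi=-KD\Psi-\Psi Y_h$, the variable $z=\Psi^{-1}\epsilon$ satisfies
$$
\dot z=\big(\Psi^{-1}(\mathcal A-S\mathcal C)\Psi+Y_h\big)z+\Psi^{-1}(EBv-S\eta).
$$
Its coefficients converge uniformly to those of Step 2, and $\Psi^\top W\Psi\to W$. For a fine enough subdivision, $V=z^\top\mathcal Pz$ therefore satisfies (13) along the actual error system, with a smaller $\mu'>0$.

This proves (i) and the decay rate. At $t=0$ we have $z=Ex_0$ and $V=x_0^\top Px_0$, so integrating (13) proves (ii). ∎

**Remark 1.** The LMIs of [1, Theorem 1], with the negative signs on the coupling blocks that its proof uses, yield (13) for $\mathcal P=\operatorname{diag}(P^{(k)})$. Setting $\epsilon=Ex$ and $\eta=-Cx$ there gives (9) with $P=E^\top\mathcal PE$ and $\Theta=I$. Under Assumptions 2–4 and $\rho=1$, Theorem 1 thus recovers every guarantee of [1], with the same levels, decay rate and initial cost.

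### D. Comparison with centralized estimators

A *centralized estimator* is any causal map $y\mapsto\hat x$, possibly nonlinear or infinite-dimensional. It *attains* $(\omega,\gamma)$ if (2) holds for some $R$. The following lemma is a form of the classical necessity result of $\mathcal H_\infty$ filtering [19]. We include a proof that needs only detectability.

**Lemma 3.** Let Assumption 1 hold. If a centralized estimator attains $(\omega_0,\gamma_0)$, then (9) is feasible with $\Theta=I$ and $\alpha=0$ for all $\omega>\omega_0$ and $\gamma>\gamma_0$.

*Proof.* Inequality (2) with zero data shows that $y=0$ produces $W\hat x=0$ almost everywhere. Take $\eta=-Cx$ on $[0,T]$, and set both disturbances to zero afterwards. By causality, every plant trajectory satisfies
$$
\int_0^T\big(x^\top\bar Wx-\omega_0^2|v|^2-\gamma_0^2|Cx|^2\big)dt\le x_0^\top Rx_0. \tag{14}
$$

Suppose that (9) is infeasible. Separating the affine set $\{\operatorname{diag}(Q,-P):P=P^\top\}$ from the open cone of negative definite matrices gives a nonzero $\begin{bmatrix}X&Y\\ Y^\top&U\end{bmatrix}\ge0$ such that
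$$
\Sigma:=AX+XA^\top+BY^\top+YB^\top\ge0,\qquad
\operatorname{tr}(\bar WX)\ge\omega^2\operatorname{tr}U+\gamma^2\operatorname{tr}(CXC^\top). \tag{15}
$$
Here $X\neq0$, since otherwise $U=0$ and $Y=0$ as well. Let $F=Y^\top X^+$ and $A_F=A+BF$. Then $U\ge FXF^\top$ and $\Sigma=A_FX+XA_F^\top$.

Put $\Gamma=\bar W-\omega_0^2F^\top F-\gamma_0^2C^\top C$. For $Z\ge0$, write $Z_t=e^{-A_Ft}Ze^{-A_F^\top t}$. Apply (14) with $v=Fx$ to the trajectories that end at the columns of $Z^{1/2}$, and add the results:
$$
\int_0^T\operatorname{tr}(\Gamma Z_t)\,dt\le\operatorname{tr}(RZ_T). \tag{16}
$$
Since $\frac{d}{dt}X_t=-\Sigma_t\le0$, the matrix $X_t$ decreases to a limit $X_\infty\ge0$ with $(X_\infty)_t=X_\infty$, and $\Sigma_t$ is integrable. Taking $Z=\Sigma$ in (16), along times $T\to\infty$ with $\Sigma_T\to0$, gives $\operatorname{tr}\Gamma(X-X_\infty)\le0$. Taking $Z=X_\infty$ and dividing by $T\to\infty$ gives $\operatorname{tr}\Gamma X_\infty\le0$. Hence
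$$
\operatorname{tr}(\bar WX)\le\omega_0^2\operatorname{tr}U+\gamma_0^2\operatorname{tr}(CXC^\top).
$$
Together with (15), this forces $U=0$, $Y=0$ and $CX=0$.

Choose $H$ with $A-HC$ Hurwitz. Then $(A-HC)X+X(A-HC)^\top=\Sigma\ge0$, which implies $X\le0$. This is a contradiction. ∎

**Theorem 2.** Let Assumptions 1–4 hold, and let a centralized estimator attain $(\omega_0,\gamma_0)$. Then the estimators (3), with periodic and piecewise constant gains, solve Problem 1 for all
$$
\omega>\omega_0,\qquad\gamma>\sqrt\rho\,\gamma_0 .
$$
If $\rho=1$, the following three sets have the same closure: the levels attained by these estimators, the levels attained by centralized estimators, and the levels for which (9) is feasible with $\Theta=I$ and $\alpha=0$.

*Proof.* By Lemma 3, (9) is feasible at $(\omega,\gamma/\sqrt\rho)$ with $\Theta=I$. This is the same as feasibility at $(\omega,\gamma)$ with $\Theta=I/\rho$, so Theorem 1 applies. For the last statement, note also that (3) is itself a centralized estimator. ∎

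A stable Luenberger observer attains some levels. Hence, under Assumptions 1–4, Problem 1 is always solvable for large enough $\omega,\gamma$.

Missing overlaps can be supplied by *auxiliary coordinates*. These are fictitious plant coordinates with $\dot x_\lambda=-x_\lambda$ and $x_\lambda(0)=0$ that are uncoupled, unmeasured and unweighted. They affect neither Assumptions 1 and 2 nor the centralized levels.

**Corollary 1.** Let Assumptions 1–3 hold, and let $\mathcal G$ be strongly connected. Add
$$
m=\lceil\bar rN/(N-1)\rceil\le2\bar r
$$
auxiliary coordinates, held by all nodes. Then periodic gains solve Problem 1 at all levels strictly above any pair attained by a centralized estimator. The cost is $m$ states per node and $m$ scalar signals per link, and $m=\bar r+1$ when $N>\bar r$.

*Proof.* The overlap graph becomes $\mathcal G$, and Assumption 3 is preserved. Taking $\phi_{k\lambda}=1-1/N$ on the auxiliary registers and $0$ elsewhere shows that $\rho=1$. ∎

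**Remark 2.** If a graph and its partial states violate Assumption 3 or 4, there is a plant for which no finite factor can replace $\sqrt\rho$ in Theorem 2.

Suppose that $V_\lambda$ has no root, and let $j\in V_\lambda$. There is a nonzero $u\in\ker D$ that is supported on the copies of $\lambda$ and vanishes at $(j,\lambda)$. Let $A$ be diagonal, with $A_{\lambda\lambda}=1$ and all other diagonal entries $-1$. Let the only measurement be that of $x_\lambda$ at node $j$. The plant is detectable, but $e^tu$ solves the undisturbed equation (4) for all gains.

Suppose instead that $k$ cannot be reached from $j$ in the overlap graph. Let $A=-I$ and let $B$ be the all-ones column. Measure only one coordinate at $j$, and give unit weight to only one coordinate at $k$. Using $y$ as the estimate attains every $\omega>0$ and $\gamma>1$. In (3), however, $\hat x^{(k)}\equiv0$, which forces $\omega\ge1$.

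### E. Gains that do not grow with the network

In Theorem 1, the gains and the switching frequency may grow with $N$. This can be avoided when the plant has only local couplings. In this subsection, distances are taken in the overlap graph.

**Theorem 3.** Fix $\alpha,\omega,\gamma$ and $\kappa\ge1$. Let Assumptions 2–4 hold with $\rho=1$, and suppose that:

(a) the overlap graph is bidirectional, and $\sigma_k,|V_\lambda|\le\kappa$ for all $k,\lambda$;

(b) $\|A\|,\|B\|,\|\mathcal C\|,\|W\|\le\kappa$, and $A_{\lambda\lambda'}=(BB^\top)_{\lambda\lambda'}=0$ whenever $\zeta(\lambda)$ and $\zeta(\lambda')$ are more than $\kappa$ apart;

(c) for $\Theta=I$, some $P$ with $\kappa^{-1}I\le P\le\kappa I$ satisfies $Q(P,\theta)\le-\kappa^{-1}I$.

Then (3) solves Problem 1 with constant $L$ and periodic, piecewise constant $K$. The period, the number of equally long pieces, and bounds on $\|L\|$, $\|K\|$ and $\|R\|$ can be chosen to depend only on $\alpha,\omega,\gamma,\kappa$.

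No sparsity of $P$ is assumed.

*Proof.* "Uniform" will mean depending only on $\alpha,\omega,\gamma,\kappa$. Locate coordinate $\lambda$ at $\zeta(\lambda)$, and each register and output at its node. Call a matrix *local* if its entries are uniformly bounded and vanish beyond a uniform distance.

By (a), the overlap graph has uniformly bounded degrees, and $\rho=1$ gives $r_k\le\sigma_k$. Local matrices therefore have uniformly bounded norms, and products of a uniform number of them are local. The matrices $A$, $BB^\top$, $C$, $\bar W$, $\mathcal A$, $E$, $D$ and $D^+$ are local. For $D^+$, note that $D$ is a direct sum of blocks from a finite list.

*A local centralized gain.* Define the matrix-convex map
$$
\mathcal R(X)=XA+A^\top X+\alpha X+\bar W-\gamma^2C^\top C+\omega^{-2}XBB^\top X ,
$$
and let $\nu=\kappa^{-3}$. Condition (c) gives $\mathcal R(P)\le-\kappa^{-1}I$, so $\mathcal R(P)+\nu P^2\le0$. Solve
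$$
\dot X=-\mathcal R(X)-\nu X^2,\qquad X(0)=\kappa I. \tag{17}
$$
With $F=A+\frac\alpha2I+\frac12(\omega^{-2}BB^\top+\nu I)(X+P)$, we have
$$
\tfrac{d}{dt}(X-P)=-F^\top(X-P)-(X-P)F-\big(\mathcal R(P)+\nu P^2\big).
$$
Variation of constants gives $X\ge P\ge\kappa^{-1}I$. The largest eigenvalue $\ell$ of $X$ has upper right derivative at most $2\kappa\ell+\gamma^2\|C\|^2-\nu\ell^2$. Thus $X$ exists for all times and is uniformly bounded.

Let $\bar P$ be the mean of $X$ over $[0,T_0]$, where $T_0=2\kappa^6$. By convexity and (17),
$$
\mathcal R(\bar P)\le(\kappa/T_0-\nu\kappa^{-2})I=-\tfrac12\kappa^{-5}I .
$$
So $\bar P$ satisfies (9) with a uniform margin, and its spectrum lies in a uniform compact subinterval of $(0,\infty)$.

On balls in the spectral norm, the vector field (17) has bounds and Lipschitz constants that do not depend on the dimension. Hence Euler's method and a Riemann sum approximate $\bar P$ to any given accuracy in a dimension-independent number of steps. A truncated Neumann series does the same for $\bar P^{-1}$. These approximations are polynomials of bounded degree in local matrices.

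We can therefore choose a local $H$ so close to $\gamma^2\bar P^{-1}C^\top$ that (11) holds with $P_T=\bar P$, $\Delta=I$ and a uniform $\mu$. Use the constant $S,M$ of Lemma 2. By (8) and (12), Step 2 of the proof of Theorem 1 gives a uniform $g$, a constant local $\bar K$, and (13) with uniform bounds on $\mathcal P$, $\mathcal P^{-1}$ and $1/\mu'$.

*Parallel realization.* Realize each nonzero term $-\bar K_{ab}X_{ab}$ by Lemma 1 along a shortest path. The letters $K_i$ and the matrices $K_iD$ involve only registers of nodes on or adjacent to this path. Call this set of registers the support of the term.

Up to relabelling, these paths and the relevant rows of $D$ come from a uniform finite list. The bounded coefficient $\bar K_{ab}$ only rescales $h$ and possibly reverses the word. Hence the word lengths and both limits in (6) are uniform.

Each support meets a uniformly bounded number of others. Greedy colouring therefore splits the terms into a uniformly bounded number of classes, each with pairwise disjoint supports. Within a class, pad the words with zeros to a common length and add them letter by letter. The resulting matrices are direct sums, so their norms and errors are the maxima over the terms.

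Concatenating the classes realizes $-\bar KD$ with uniform word length and uniform limits in (6). Step 3 of the proof of Theorem 1 now applies with a uniform $h$. This $h$ is the period, and $R=\bar P$. ∎

### F. Graphs that are not strongly connected

We now drop Assumption 4. All roots of $V_\lambda$ lie in one strongly connected component of $\mathcal G$. For a component $\mathcal S$, let $\Lambda_{\mathcal S}$ be the set of coordinates rooted in $\mathcal S$. Let $A_{\mathcal S}$ be the corresponding principal submatrix of $A$. Let $C_{\mathcal S}$ be the submatrix of $C$ whose rows are the outputs of $\mathcal S$ and whose columns are $\Lambda_{\mathcal S}$. A pair of dimension zero counts as detectable.

**Theorem 4.** Under Assumptions 2 and 3, the following statements are equivalent.

(a) There are estimators of any kind, each depending only on the outputs of nodes that can reach it, such that $\epsilon\to0$ for all $x_0$ when $v=0$ and $\eta=0$.

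(b) Every pair $(A_{\mathcal S},C_{\mathcal S})$ is detectable.

(c) With at most one auxiliary coordinate per node, the estimators (3) with periodic gains solve Problem 1 for some $\omega,\gamma$.

*Proof.* Clearly (c) implies (a). We will use the following fact:

$(*)$ If $A_{\lambda\lambda'}\ne0$, the roots of $\lambda'$ can reach the roots of $\lambda$.

Indeed, a root of $\lambda$ either holds $\lambda'$ or receives from $\zeta(\lambda')$.

*(a) implies (b).* Suppose that $(A_{\mathcal S},C_{\mathcal S})$ is not detectable. Choose $x_0$ supported on $\Lambda_{\mathcal S}$ that starts an unobservable, nondecaying trajectory of this pair. By $(*)$, the coordinates rooted strictly upstream of $\mathcal S$ stay zero, and those in $\Lambda_{\mathcal S}$ follow that trajectory. All outputs in or upstream of $\mathcal S$ then vanish. The nodes of $\mathcal S$ cannot distinguish $x_0$ from $0$, which contradicts (a).

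*(b) implies (c).* In each component with at least two nodes, add one auxiliary coordinate held by all its nodes. System (4) is block triangular with respect to the components. It suffices to make each diagonal block uniformly exponentially stable with bounded gains. The whole system is then uniformly exponentially stable, which gives (2) for large enough $\omega,\gamma,R$.

Fix $\mathcal S$, with diagonal blocks $\mathcal A_{\mathcal S},\mathcal C_{\mathcal S},D_{\mathcal S}$. Let $E_{\mathcal S}$ be the submatrix of $E$ whose rows are the registers in $\mathcal S$ and whose columns are $\Lambda_{\mathcal S}$. We check that these matrices satisfy (5).

- For $\lambda\in\Lambda_{\mathcal S}$, no holder lies strictly upstream of $\mathcal S$, and paths between nodes of $\mathcal S$ stay in $\mathcal S$. The $\lambda$-block of $D_{\mathcal S}$ is therefore the Laplacian of a rooted graph.
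- For any other $\lambda$, every holder in $\mathcal S$ is reachable within $V_\lambda$ from outside $\mathcal S$. The $\lambda$-block is then nonsingular by the maximum principle. Together with the first item, this gives $\ker D_{\mathcal S}=\operatorname{im}E_{\mathcal S}$.
- Let $k\in\mathcal S$ hold $\lambda$, and let $A_{\lambda\lambda'}\ne0$ with $\lambda'\in\Lambda_{\mathcal S}$. Then $\lambda\in\Lambda_{\mathcal S}$ by $(*)$, and the copy of $\lambda'$ used by $k$ lies in $\mathcal S$. Hence $\mathcal A_{\mathcal S}E_{\mathcal S}=E_{\mathcal S}A_{\mathcal S}$. The identity $\mathcal C_{\mathcal S}E_{\mathcal S}=C_{\mathcal S}$ is immediate.

If $|\mathcal S|\ge2$, the proofs of Lemmas 1 and 2 apply to this block. Take $\theta_i=1/(2\bar r)$, with $\phi=1/2$ on the auxiliary registers and $0$ elsewhere. By detectability, (9) is feasible for $(A_{\mathcal S},C_{\mathcal S})$ with $B=0$, $W=0$, $\alpha=0$ and large $\gamma$. The proof of Theorem 1 uses only (5), (9) and these two lemmas, so it stabilizes the block. Any sufficiently small period works, so all components can use the same one.

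If $|\mathcal S|=1$, the gains of the block are unconstrained. Choose $H$ with $A_{\mathcal S}-HC_{\mathcal S}$ Hurwitz, and take $L=E_{\mathcal S}H$ and $K=gD_{\mathcal S}^+$. The block is then block triangular. One diagonal block is $A_{\mathcal S}-HC_{\mathcal S}$, and the other is a fixed matrix minus $gI$. It is Hurwitz for large $g$. ∎

## IV. Examples

Both examples use the plant
$$
\dot a=-a+v,\qquad\dot b=-b+v,\qquad y=a+\eta,\qquad a,b,v\in\mathbb R^p, \tag{18}
$$
with error cost $|b-\hat b|^2$. The centralized estimator $\hat b=y$ has error $e^{-t}(b_0-a_0)-\eta$. It therefore attains every $\omega>0$ and $\gamma>1$.

### A. Time variation is needed

Let $\mathcal G$ be a bidirectional path with $N=2p$ nodes. Put $x_k=b_k$ and $x_{p+k}=a_k$ for $k\le p$. Let $I^{(1)}=\{1\}$ and $I^{(k)}=\{k-1,k\}$ for $k\ge2$. Node $p+k$ measures $a_k$, and $\hat b_k$ is the estimate at node $k$.

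**Proposition 1.** For every $p$, periodic gains solve this problem for all $\omega>0$ and $\gamma>1$, with at most two states per node and one scalar signal per link. A network of linear time-invariant estimators of any order that sends fewer than $p$ scalar signals over the link $(p+1,p)$ requires $\omega\ge1$, whatever the value of $\gamma$.

*Proof.* Assumptions 1–4 hold, and taking $\phi_{k,k-1}=1$ gives $\rho=1$. The first claim follows from Theorem 2.

In the time-invariant case, the transfer matrix $G(z)$ from $v$ to $\hat b$ factors through the signals on the link $(p+1,p)$. Its rank is thus less than $p$. For real $z>0$, inequality (2) gives
$$
\omega\ge\|(1+z)^{-1}I-G(z)\|\ge(1+z)^{-1}.
$$
Letting $z\downarrow0$ proves the second claim. ∎

### B. The factor $\sqrt\rho$ is sharp

Let $1\le s\le p$, and append $\dot c=-c$, $c\in\mathbb R^s$, to (18). There are two nodes, linked in both directions. Node 1 holds $(a,c)$ and measures $y$. Node 2 holds $(b,c)$ and has no measurement. Assumptions 1–4 hold, and (7) gives $\rho=p/s$. Every rational $\rho\ge1$ arises in this way.

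**Proposition 2.** For every $\gamma<\sqrt{p/s}$ there is $\omega>0$ such that no bounded, piecewise continuous gains in (3) solve Problem 1.

*Proof.* We use the time-varying bounded real lemma [20] in the following form. Let $\dot\epsilon=F(t)\epsilon+\mathcal B(t)u$ have bounded, piecewise continuous coefficients. Suppose that it is uniformly exponentially stable, with $\mathcal L_2$ gain less than one from $u$ to $W^{1/2}\epsilon$. Then
$$
\dot{\mathcal P}+F^\top\mathcal P+\mathcal PF+W+\mathcal P\mathcal B\mathcal B^\top\mathcal P=0 \tag{19}
$$
has a bounded solution $\mathcal P\ge0$ on $[0,\infty)$.

Suppose that solutions exist for one $\gamma<\sqrt{p/s}$ and all $\omega>0$. After increasing $\gamma$ slightly, still below $\sqrt{p/s}$, the lemma applies to (4) for every $\omega>0$, with $\mathcal B=[\,EB/\omega,\ -L/\gamma\,]$. The constants in $O(\cdot)$ below depend only on $p$ and $\gamma$.

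Let $\hat E(a,d)$ be the register vector of the plant state $(a,b,c)=(a,a+d,0)$. Write
$$
\hat E^\top\mathcal P\hat E=\begin{bmatrix}P_0&Z^\top\\ Z&P_1\end{bmatrix},\qquad \hat E^\top\mathcal PL=\begin{bmatrix}G_0\\ G_1\end{bmatrix}.
$$
Multiply (19) by $\hat E^\top$ on the left and $\hat E$ on the right. Since $D\hat E=0$, the gain $K$ drops out, and the diagonal blocks are
$$
\dot P_0-2P_0+I+\omega^{-2}P_0^2-G_0-G_0^\top+\gamma^{-2}G_0G_0^\top=0, \tag{20}
$$
$$
\dot P_1-2P_1+I+\omega^{-2}ZZ^\top+\gamma^{-2}G_1G_1^\top=0. \tag{21}
$$
By (21), $\frac{d}{dt}(e^{-2t}P_1)\le-e^{-2t}I$. Integrating from $t$ to $\infty$ gives $P_1\ge I/2$.

Put $\tilde Z=P_1^{-1/2}Z$ and $\tilde G=P_1^{-1/2}G_1$. Let $\langle\cdot\rangle$ denote the limit of time averages along a sequence of horizons tending to infinity on which all averages used below converge. Multiply (21) by $P_1^{-1}$, take the trace and average. Since $\log\det P_1$ is bounded,
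$$
\langle|\tilde Z|^2\rangle\le2p\omega^2,\qquad\langle|\tilde G|^2\rangle\le2p\gamma^2. \tag{22}
$$

Let $\psi=2\operatorname{tr}G_0-\gamma^{-2}|G_0|^2$. For any orthonormal basis $u_1,\dots,u_p$,
$$
\psi=\sum_i\big(2u_i^\top G_0u_i-\gamma^{-2}|G_0u_i|^2\big)\le\sum_i\min\{\gamma^2,\,2|G_0u_i|\}. \tag{23}
$$
Averaging the trace of (20) gives
$$
p+\omega^{-2}\langle|P_0|^2\rangle-2\langle\operatorname{tr}P_0\rangle=\langle\psi\rangle\le p\gamma^2 .
$$
As $\omega\to0$, it follows that
$$
\langle|P_0|^2\rangle=O(\omega^2),\qquad p\le\langle\psi\rangle+O(\omega). \tag{24}
$$

At each time, only $s$ rows of $L^{(1)}$ act on $c$. We can thus choose the basis so that, for $i>s$, the vector $Lu_i$ is supported on the $a$-registers. For such an $i$, we have $Lu_i=\hat E(\ell,-\ell)$ for some $\ell$. Put $\ell'=P_1^{1/2}\ell$, so that $|\ell|\le\sqrt2\,|\ell'|$. Then
$$
G_0u_i=P_0\ell-\tilde Z^\top\ell',\qquad \tilde Gu_i=\tilde Z\ell-\ell' .
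$$
If $|\tilde Z|\le1/4$, the second identity gives $|\ell'|\le2|\tilde G|$, and the first then gives $|G_0u_i|\le3(|P_0|+|\tilde Z|)|\tilde G|$. If $|\tilde Z|>1/4$, then $\psi\le16p\gamma^2|\tilde Z|^2$. In both cases, (23) yields
$$
\psi\le s\gamma^2+6p\big(|P_0|+|\tilde Z|\big)|\tilde G|+16p\gamma^2|\tilde Z|^2 .
$$
Averaging, and using (22), (24) and the Cauchy–Schwarz inequality, we obtain $p\le s\gamma^2+O(\omega)$. Letting $\omega\to0$ contradicts $\gamma^2<p/s$. ∎

The coordinates $c$ can be viewed as auxiliary. Proposition 2 therefore also shows that Corollary 1 needs at least $\bar r$ auxiliary coordinates in general.

## V. Conclusion

Under Assumptions 1–4, periodic gains let the estimators of [1] approach the performance of every causal centralized estimator, up to a factor $\sqrt\rho$ in the measurement level. The factor is sharp in the worst case and is bounded in terms of the local output dimensions. It equals one when the nodes have enough redundant coordinates.

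Outside the setting of Theorem 3, the construction may require large gains and fast switching, and no size-independent bounds on them are claimed. For graphs that are not strongly connected, Theorem 4 settles solvability, but the optimal levels remain open. Communication noise and delays are also left for future work.
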